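# Sure Screening Without a Marginal Signal Condition: Smooth Sparse Regressions under Randomly Perturbed Designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The theory of model-free feature screening assumes that every active feature is marginally dependent on the response. Under a uniform or Gaussian design, an infinitely differentiable regression function can violate this assumption. We show that a small random perturbation of the design removes all such violations at once. Take any law for features in $[0,1]$, and let each feature be resampled, with arbitrarily small probability, from its own random series density of finite smoothness. For almost every resulting design, every sufficiently smooth function of a fixed number $s$ of features is determined by the distribution of its output, and none of its active features is independent of that output. The function may be chosen after the design. The result is uniform over any Lipschitz class with a sufficiently small entropy exponent, and the stability exponent for identification is essentially optimal for parametric classes. When additive noise is absent, or is ordinary smooth with a fractional moment, the sliced-Wasserstein dependency of a feature is at least a power of its influence on the regression function. For any noise with a fractional moment, a weaker uniform bound holds. Sliced-Wasserstein dependency screening therefore retains every feature of a given influence from $O(\log d)$ observations, in time nearly linear in the number $d$ of features. When the features are independent, it also discards every inactive one.

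**KEYWORDS:** Faithfulness; Nonparametric regression; Sliced-Wasserstein dependency; Smoothed analysis; Sure screening

## 1. Introduction

In many regression problems the number $d$ of features is so large that one can only afford to examine them one at a time. Sure independence screening (Fan and Lv 2008) does this with the Pearson correlation. Model-free versions use a measure that vanishes only under independence, such as the distance correlation (Li, Zhong, and Zhu 2012) or the projection correlation (Liu et al. 2022). Li, Yu, and Meng (2023) proposed the sliced-Wasserstein dependency, whose cost per projection is nearly linear in the sample size even for a multivariate response. Cheng, Li, and Ke (2026) give a recent related method.

These methods aim to find the features on which the regression depends. What they measure is marginal dependence. The gap is bridged by an assumption, such as Condition B.1 of Li, Yu, and Meng (2023), that every active feature has a marginal signal of at least a given size. The assumption can fail completely. If the features are independent and uniform on $[0,1]$ and

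$$
Y=\cos\{2\pi(X_1+\cdots+X_s)\},\qquad s\ge2, \tag{1}
$$

then any $s-1$ features are jointly independent of $Y$. Iterated and conditional screening (Fan, Samworth, and Wu 2009; Barut, Fan, and Verhasselt 2016) have no first feature to start from. Procedures that cover all smooth sparse functions search over subsets (Comminges and Dalalyan 2012), of which there are of order $d^s$.

Example (1) suggests that marginal screening cannot be valid over a whole smoothness class. We show that it can, because the example needs the regression function to match the design at every scale. We perturb an arbitrary bounded design by a small random amount of finite smoothness $\beta$. For a fixed number $s$ of inputs, we obtain three results.

1. **Identification.** Over a Lipschitz class with small entropy exponent, the law of $f(\mathbf x)$ determines $f$ with Hölder stability (Theorem 2). For parametric classes, every stability exponent above $1+s(1+\beta)$ is attained. In general no exponent below this value is possible.
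2. **Marginal signal.** Every active feature of every function in the class has a marginal signal, with a lower bound in terms of its influence (Theorems 3 and 4). The bound is polynomial when noise is absent or ordinary smooth. It is exponential for general noise with a fractional moment.
3. **Screening.** The algorithm of Li, Yu, and Meng (2023) has the sure screening property on these designs, with no assumption on marginal signals (Theorem 5). For independent features it is also rank consistent.

The admissible classes include Hölder balls of sufficiently high order, which are infinite-dimensional. They also include neural networks of any depth with bounded weights and Lipschitz activations. One draw of the design serves the entire class.

Section 2 defines the designs and compares earlier work. Section 3 states the identification theorems, and Section 4 applies them to screening. Section 5 gives examples that limit possible improvements, and Section 6 concludes. The proofs are in the Appendix.

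## 2. Preliminaries

### 2.1. Sliced-Wasserstein Dependency

For real random variables $U,V$ with distribution functions $F_U,F_V$, write $W_1(U,V)=\int|F_U-F_V|$. This is the least value of $\mathbb E|U-V|$ over all couplings. Hence

$$
|\mathbb Ee^{i\lambda U}-\mathbb Ee^{i\lambda V}|\le|\lambda|\,W_1(U,V). \tag{2}
$$

Let $X\in[0,1]$ and $\mathbf y\in\mathbb R^q$, and let $\tilde X$ be a copy of $X$ independent of $(X,\mathbf y)$. For a unit vector $\boldsymbol\theta\in\mathbb R^{1+q}$, put

$$
W(\boldsymbol\theta)=W_1\big(\boldsymbol\theta\cdot(X,\mathbf y),\ \boldsymbol\theta\cdot(\tilde X,\mathbf y)\big).
$$

The sliced-Wasserstein dependency $\mathrm{SWD}_1(X,\mathbf y)$ is the average of $W$ over the unit sphere. Since $W\le\mathbb E|X-\tilde X|\le1$, it is finite for every $\mathbf y$.

### 2.2. Randomly Perturbed Designs

Fix a smoothness $\beta>0$, a size $\sigma\in(0,1]$, and a $C^\infty$ probability density $\psi$ supported in $[0,1]$. For a dyadic interval $I\subset[0,1]$, let $\psi_I$ be the probability density obtained by rescaling $\psi$ to $I$. Let $\xi_{j,I}\in\{0,1\}$ be independent fair coins, and set

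$$
\pi_j=\sigma\sum_I\xi_{j,I}\,|I|^{1+\beta}\,\psi_I,\qquad |\pi_j|:=\int\pi_j\le\frac{\sigma}{1-2^{-\beta}}. \tag{3}
$$

The function $\pi_j$ is Hölder of every order below $\beta$, and of order $\beta$ when $\beta$ is not an integer.

Let $P_0$ be any law on $[0,1]^d$. Its coordinates may be dependent or discrete. Given the coins, the **perturbed design** $P$ is the law of the vector $\mathbf x=(X_1,\dots,X_d)$ generated as follows. Draw a vector from $P_0$. Independently for each $j$, keep its $j$th coordinate with probability $1/(1+|\pi_j|)$, and otherwise replace it by a draw from $\pi_j/|\pi_j|$.

The law of any $s$ features thus changes by $O(s\sigma)$ in total variation. If $P_0$ has independent coordinates with densities $p_j$, then $P$ has independent coordinates with densities proportional to $p_j+\pi_j$. In that case (3) is simply a random series prior on the marginal densities.

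The coins are tossed once. Observations are then drawn from $P$, and $\mathbb E$ refers to this fixed design. The response is generated from the perturbed features, so the perturbation cannot be added to data already collected. The screening algorithm does not need to know $P$.

### 2.3. Perturbation and Faithfulness in Earlier Work

The idea that a generic design exposes hidden variables comes from learning theory. It appears for Boolean functions in Mossel, O'Donnell, and Servedio (2004) and Kalai, Samorodnitsky, and Teng (2009). Cornacchia, Mikulincer, and Mossel (2025) use random shifts for single-index models and sparse Boolean functions. These are the closest predecessors of this article. Their target function is fixed before the perturbation or ranges over a finite set. Similarly, Meek (1995) proved faithfulness for almost every parameter of a graphical model, and Uhler et al. (2013) showed how far such a statement is from a uniform guarantee. Table 1 gives a comparison.

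**Table 1.** Guarantees for finding relevant features or directions.

| References | Design | Regression functions | Source of the signal |
|---|---|---|---|
| Li, Yu, and Meng (2023) | General | General | Assumed |
| Comminges and Dalalyan (2012) | Known density | Smooth and sparse | Search over subsets |
| Chen, Klivans, and Meka (2020); Damian, Lee, and Bruna (2025) | Gaussian | Piecewise linear | Repeated conditioning |
| Kalai et al. (2009); Cornacchia et al. (2025) | Randomly biased or shifted | Fixed before the design | Proved for that function |
| This article | Bounded, perturbed by (3) | A whole smoothness class, chosen after the design | Marginal, proved uniformly |

Uniform statements for finite-dimensional families can often be obtained by counting dimensions (Sontag 2002) or by combining a small-ball estimate with a net (Hunt and Kaloshin 1999). We follow the second scheme. A smoothness class has exponentially large nets, so we need an exponentially small failure probability. General anticoncentration bounds for polynomials (Carbery and Wright 2001) give only a power. Theorem 1 supplies the required estimate. Its proof differences one block of random variables at a time, in the spirit of Costello, Tao, and Vu (2006).

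## 3. Identification from the Output Distribution

Fix $s$ of the features, and relabel them so that $\mathbf x=(X_1,\dots,X_s)$ in this section. Lipschitz constants refer to the maximum norm on $[0,1]^s$. Put

$$
\kappa=s(1+\beta),\qquad \Gamma=20s^3,\qquad K=(\kappa+2)(\beta+3).
$$

The first theorem concerns one pair of functions. Its failure probability decreases exponentially in $r$, while the separation decreases only polynomially.

**Theorem 1.** There is $c_0=c_0(s,\beta)\in(0,1]$ with the following property. Let $f,g:[0,1]^s\to\mathbb R$ be 1-Lipschitz with $\|f-g\|_\infty\ge\delta$, where $\delta\in(0,1]$. Let $r\ge2$ be an integer and put $\rho=c_0\delta r^{-\Gamma}$. With probability at least $1-2^{-r}$ over the coins,

$$
\sup_{|\lambda|\le1/\rho}\big|\mathbb Ee^{i\lambda f(\mathbf x)}-\mathbb Ee^{i\lambda g(\mathbf x)}\big|\ \ge\ \sigma^s\rho^{\kappa}.
$$

We apply it to classes that are fixed before the coins are tossed and satisfy the following condition.

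**Condition A.** The class $\mathcal F$ consists of 1-Lipschitz functions $[0,1]^s\to[-1,1]$. For some $H\ge1$ and $0<\gamma\le1/(4\Gamma K)$, and for every $h\in(0,1]$, it contains an $h$-net in $\|\cdot\|_\infty$ with at most $2^{Hh^{-\gamma}}$ elements.

After division by a constant, the following classes satisfy Condition A.

- A ball of $C^\alpha([0,1]^s)$ with $\alpha\ge\alpha_0:=80s^4K$. Its metric entropy is $O(h^{-s/\alpha})$ (Kolmogorov and Tikhomirov 1959).
- A family $f_{\mathbf w}(\mathbf x)$ that is jointly Lipschitz in $(\mathbf w,\mathbf x)$, with $\mathbf w$ in a bounded subset of a Euclidean space. Its entropy is $O(\log(2/h))$, so $\gamma$ can be arbitrarily small.

Below, $c$ and $C$ denote positive constants that depend only on $s,\beta,\sigma,\gamma$. They do not depend on $P_0$, $H$, or $d$. One may always enlarge $H$ to lower the failure probability.

**Theorem 2 (Identification).** Assume Condition A and put $\vartheta=\Gamma(\kappa+1)\gamma<1/4$. With probability at least $1-2^{-H}$ over the coins, all $f,g\in\mathcal F$ satisfy

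$$
W_1\big(f(\mathbf x),g(\mathbf x)\big)\ \ge\ c\,\big(H^{-\Gamma}\|f-g\|_\infty\big)^{(\kappa+1)/(1-\vartheta)}.
$$

**Remark 1.** Suppose the design is known and there is no noise. The empirical law of $n$ responses has expected $W_1$ error at most $n^{-1/2}$. By Theorem 2, a minimum distance estimator then recovers $f$ at a polynomial rate from the responses alone. Such uncoupled estimation is known for monotone functions of one variable, where noise can also be handled (Rigollet and Weed 2019). Theorem 2 needs neither monotonicity nor a single input.

Define the **influence** of the $k$th feature by

$$
\delta_k(f)=\max\{|f(x)-f(x')|:\ x_j=x_j'\text{ for all }j\ne k\}.
$$

It is positive exactly when $f$ depends on $x_k$, and it does not involve the design. The marginal dependence between $X_k$ and $f(\mathbf x)$ is encoded by

$$
D_{k,f}(u,\lambda)=\mathbb Ee^{iuX_k+i\lambda f(\mathbf x)}-\mathbb Ee^{iuX_k}\,\mathbb Ee^{i\lambda f(\mathbf x)}.
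$$

**Theorem 3 (Marginal dependence).** Assume Condition A. With probability at least $1-2^{-H}$ over the coins, every $f\in\mathcal F$ and every $k$ with $\delta_k(f)>0$ satisfy

$$
\sup_{\|(u,\lambda)\|\le T}|D_{k,f}(u,\lambda)|\ \ge\ \frac1T,\qquad\text{where } T=C\left(\frac{H^\Gamma}{\delta_k(f)}\right)^{2K}.
$$

Letting $H$ grow gives a statement without constants.

**Corollary 1.** Fix countably many families $f_{\mathbf w}(\mathbf x)$, each with a Euclidean parameter and locally Lipschitz in $(\mathbf w,\mathbf x)$. Let $\mathcal G$ be their union with $C^{\alpha_0}([0,1]^s)$. For almost every perturbed design, the following hold for all $f,g\in\mathcal G$.

(i) If $f(\mathbf x)$ and $g(\mathbf x)$ have the same law, then $f=g$.

(ii) If $X_k$ is independent of $f(\mathbf x)+\varepsilon$ for some noise $\varepsilon$ independent of $\mathbf x$, then $f$ does not depend on $x_k$.

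## 4. Model-Free Feature Screening

### 4.1. Feature Screening with Sliced-Wasserstein Dependency

We return to $d$ features with law $P$, and consider the response

$$
\mathbf y=\big(f_1(X_1,\dots,X_s),\dots,f_q(X_1,\dots,X_s)\big)+\boldsymbol\varepsilon,\qquad f_1,\dots,f_q\in\mathcal F, \tag{4}
$$

where $\boldsymbol\varepsilon$ is independent of the features. The positions of the $s$ inputs are unknown to the analyst. Put $\delta_k=\max_l\delta_k(f_l)$ for $k\le s$, and $\delta_k=0$ otherwise. The active set is $\mathcal A=\{k:\delta_k>0\}$.

Algorithm 1 is the procedure of Li, Yu, and Meng (2023), written with a finite number of projections.

> **Algorithm 1.** Sliced-Wasserstein dependency screening
>
> **Input:** $2n$ independent observations, a number $L$ of projections, a threshold $\tau$.
>
> 1. Split the data into $\{(\mathbf x_i,\mathbf y_i)\}_{i\le n}$ and $\{(\tilde{\mathbf x}_i,\tilde{\mathbf y}_i)\}_{i\le n}$.
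> 2. Draw $L$ independent uniform unit vectors $\boldsymbol\theta$ in $\mathbb R^{1+q}$.
> 3. For each $k$ and $\boldsymbol\theta$, compute by sorting the $W_1$ distance between the empirical laws of $\{\boldsymbol\theta\cdot(X_{ik},\mathbf y_i)\}_i$ and $\{\boldsymbol\theta\cdot(\tilde X_{ik},\mathbf y_i)\}_i$. Let $\widehat S_k$ be the average over $\boldsymbol\theta$.
>
> **Output:** $\widehat{\mathcal A}=\{k:\widehat S_k\ge\tau\}$.

The cost is $O(Ln(q+\log n)d)$.

### 4.2. Theoretical Results

We use one of two conditions on the noise.

**Condition B.**

(B1) $\mathbb E\|\boldsymbol\varepsilon\|^a\le B$ for some $a\in(0,1]$ and $B\ge1$.

(B2) Condition B1 holds, and $|\mathbb Ee^{i\boldsymbol\lambda\cdot\boldsymbol\varepsilon}|\ge B^{-1}(1+\|\boldsymbol\lambda\|)^{-b}$ for some $b\ge0$ and all $\boldsymbol\lambda$.

Condition B1 allows Gaussian and Cauchy errors. Condition B2 allows Laplace errors and the noiseless case. Some inputs in (4) may also be left unobserved, which gives nonadditive noise with a perturbed law.

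In this section, constants may also depend on $q,a,b,B$. For $\delta\in(0,1]$, define

$$
\tau(\delta)=\begin{cases}\exp\{-C(H^\Gamma/\delta)^{4K}\}&\text{under B1},\\[2pt] c\,(\delta/H^\Gamma)^{2K(2+2q+b)}&\text{under B2}.\end{cases}
$$

**Theorem 4 (Minimum marginal signal).** Assume Condition A and either B1 or B2. Let $P$ be a design for which the conclusion of Theorem 3 holds. Then, in every model (4),

$$
\delta_k\ge\delta\quad\Longrightarrow\quad\mathrm{SWD}_1(X_k,\mathbf y)\ge2\tau(\delta).
$$

This is the kind of lower bound that Condition B.1 of Li, Yu, and Meng (2023) postulates. Let $\mathcal I$ be the set of features that are independent of $\mathbf y$. It contains every feature outside the $s$ inputs that is independent of them under $P_0$.

**Theorem 5 (Sure screening and rank consistency).** Under the assumptions of Theorem 4, run Algorithm 1 with $\tau=\tau(\delta)$ and $n\ge C\tau^{-4/a}$. In every model (4), with probability at least $1-2de^{-n\tau^2/32}-se^{-L\tau^2/8}$,

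$$
\min_{k:\,\delta_k\ge\delta}\widehat S_k>\tau>\max_{k\in\mathcal I}\widehat S_k .
$$

If $P_0$ has independent coordinates, then on this event

$$
\{k:\delta_k\ge\delta\}\subset\widehat{\mathcal A}\subset\mathcal A .
$$

If in addition $\delta\le\min_{k\in\mathcal A}\delta_k$, then $\widehat{\mathcal A}=\mathcal A$ and all active features are ranked ahead of all inactive ones.

For a fixed class, influence level, and error probability, it suffices to take $n=O(\log d)$ and $L=O(1)$. Under B2, the dependence on $1/\delta$ and on the complexity $H$ is polynomial.

**Remark 2.** The positions of the inputs may also be chosen after the design. Take $H\ge(s+1)\log_2d$ and use a union bound over the at most $d^s$ choices. With probability at least $1-1/d$, one design then serves every choice of inputs and every function in $\mathcal F$. Under B2, the required sample size is polynomial in $H$ and $1/\delta$.

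## 5. Examples

### 5.1. The Exponent in Theorem 2

Let $P_0$ be uniform and $\beta<1$, so that the features are independent with $\beta$-Hölder densities $p_j$. Put $\phi(u)=(2\pi s)^{-1}\sin(2\pi u)\mathbf 1_{[0,1]}(u)$ and

$$
f_h(x)=h\prod_{j\le s}\phi(x_j/h),\qquad 0<h\le1.
$$

The family $\{\pm f_h\}$ satisfies Condition A with arbitrarily small $\gamma$, and $\|f_h-(-f_h)\|_\infty=2h(2\pi s)^{-s}$.

For a 1-Lipschitz function $\chi$, the function $G=\chi(f_h)-\chi(-f_h)$ is supported in $[0,h]^s$ and bounded by $2h$. It is odd under each reflection $x_j\mapsto h-x_j$. Hence

$$
\Big|\int G\prod_jp_j\Big|=\Big|\int G\prod_j\{p_j(x_j)-p_j(0)\}\Big|=O(h^{1+s+s\beta}).
$$

By duality, $W_1(f_h(\mathbf x),-f_h(\mathbf x))=O(h^{\kappa+1})$. Thus no stability exponent below $\kappa+1$ is possible for this family, while Theorem 2 gives every exponent above it.

### 5.2. Conditions on the Design and the Function

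Let $s\ge2$, and let the features be independent with continuous distribution functions $F_j$. The function $\cos\{2\pi\sum_jF_j(x_j)\}$ hides every feature, as in (1). It is $C^\infty$ whenever the $F_j$ are. The function must therefore be smoother than the design.

The required smoothness must also grow with $s$. Let $P_0$ be uniform. By (3), the $l$th Fourier coefficient of each marginal density is $O(|l|^{-\beta})$. Let $G$ be the distribution function of $X_2+\cdots+X_s$ modulo one, extended by $G(u+1)=G(u)+1$. The Fourier coefficients of $G(u)-u$ are $O(|l|^{-1-(s-1)\beta})$. Hence

$$
f(x)=\cos\big[2\pi\{x_1+G(x_2+\cdots+x_s)\}\big]
$$

lies in $C^\alpha$ for every $\alpha<(s-1)\beta$. Since $G(X_2+\cdots+X_s)$ is uniform modulo one, $f(\mathbf x)$ is independent of $X_1$.

Continuity cannot be dropped either. If $m_j$ is a median of $X_j$, then $\operatorname{sign}(X_1-m_1)\operatorname{sign}(X_2-m_2)$ is independent of each feature under any continuous product design.

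### 5.3. Gaussian Noise

Under B1 alone, no power of $\delta$ can replace $\tau(\delta)$ on a Hölder ball. Let $X_1,X_2$ be independent, let $X_2$ have a continuous distribution function $F$, and fix $N$. Put

$$
G=F+\sum_{l\le N}\{u_l\cos(2\pi lF)+v_l\sin(2\pi lF)\}.
$$

The map $(u,v)\mapsto(\mathbb Ee^{2\pi ilG(X_2)})_{l\le N}$ vanishes at the origin. Its derivative there is $(u,v)\mapsto(\pi iu_l-\pi v_l)_l$ with the $l$th entry multiplied by $l$, which is invertible. By Brouwer's theorem, the map still has a zero when $F$ is replaced in $G$ by a sufficiently close polynomial. This gives a smooth $G$ for which all $N$ expectations vanish.

For $f=\cos[2\pi\{x_1+G(x_2)\}]$, the first $N$ conditional moments of $f(\mathbf x)$ given $X_1$ are then constant. Let $Y=\delta f(\mathbf x)+\varepsilon$ with standard normal $\varepsilon$. A Taylor expansion of the normal distribution function shows that any two conditional laws of $Y$ given $X_1$ are within $O(\delta^{N+1})$ in $W_1$. Hence $\mathrm{SWD}_1(X_1,Y)=O(\delta^{N+1})$. The influence of $X_1$ is $2\delta$, and $\delta f$ lies in any given Hölder ball once $\delta$ is small.

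## 6. Conclusion

After an arbitrarily small random perturbation of a bounded design, marginal screening is valid uniformly over classes of sufficiently smooth sparse regression functions. For independent features, the search over subsets that example (1) seems to demand can be replaced by one pass over the features.

The results treat $s$ as fixed, and the constants are too large to guide the choice of a threshold in practice. For fixed $\beta$, the smoothness we require is of order $s^5$, while Section 5.2 shows only that order $s$ is necessary. We do not claim that the exponents in Theorems 3 and 4 are optimal.

## Appendix: Proofs

### A.1. Two Lemmas on Step Functions

An **$m$-step function** is a sum $\sum_ic_i\mathbf 1\{y<y_i\}$ of at most $m$ terms, with $c_i=\pm1$ and $\sum_ic_i=0$. It is integer-valued and has compact support.

The first lemma says that a nonconstant continuous path of such functions contains many members whose signed sums all stay away from zero.

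**Lemma 1.** Let $V_t(y)=\sum_ic_i\mathbf 1\{y<y_i(t)\}$, $t\in[0,1]$, be $m$-step functions with fixed $c_i$ and continuous $y_i$. Suppose $\|V_{t_1}-V_{t_2}\|_1\ge v>0$. For every $n\ge2$ there are $t_3,\dots,t_n\in[0,1]$ such that

$$
\Big\|\sum_{j\le n}a_jV_{t_j}\Big\|_1\ge\frac{v}{2m^2n}
$$

for every nonzero $a\in\{0,\pm1\}^n$ with $\sum_ja_j=0$.

*Proof.* Suppose $t_1,\dots,t_{j-1}$ have been chosen, where $3\le j\le n$. The points $y_i(t_l)$, $l<j$, cut the line into intervals, of which fewer than $mn$ are bounded. The functions $V_{t_1},\dots,V_{t_{j-1}}$ are constant on each interval. Since $|V_{t_1}-V_{t_2}|\le m$, one bounded interval $J_j$ has length at least $v/(m^2n)$ and carries different values of $V_{t_1}$ and $V_{t_2}$.

The average of $V_t$ over $J_j$ is continuous in $t$, and it takes two different integer values at $t_1$ and $t_2$. Choose $t_j$ so that this average lies in $\mathbb Z+1/2$.

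Now let $j$ be the largest index with $a_j\ne0$. If $j=2$, the sum is $\pm(V_{t_1}-V_{t_2})$. If $j\ge3$, the average of the sum over $J_j$ lies in $\mathbb Z+1/2$, so its $L^1$ norm is at least $|J_j|/2$. ∎

For an interval $J$ and $h>0$, let $\chi_{J,h}$ equal one on $J$, vanish at distance at least $h$ from $J$, and be linear in between. With $\hat\chi(\lambda)=\int\chi(y)e^{-i\lambda y}dy$, we have

$$
|\hat\chi_{J,h}(\lambda)|\le\min\{|J|+h,\ 4/(h\lambda^2)\}. \tag{A.1}
$$

**Lemma 2.** If the $m$-step function $V=\sum_ic_i\mathbf 1\{y<y_i\}$ has $\|V\|_1\ge v>0$, then

$$
\sup_{|\lambda|\le4m^3/v}\Big|\sum_ic_ie^{i\lambda y_i}\Big|\ge\frac1{2m^2}.
$$

*Proof.* Put $h=v/m^2$. Since $|V|\le m$, there is a gap of length at least $h$ between consecutive points $y_i$ on which $V\ne0$. Split the points into clusters at all gaps of length at least $h$. The value of $V$ on such a gap is the total weight of the clusters to its right. So some cluster has nonzero total weight.

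Its convex hull $J$ has length at most $(m-1)h$, and $|\sum_ic_i\chi_{J,h}(y_i)|\ge1$. Let $\Lambda=4m/h$, and let $S$ be the supremum in the statement. Fourier inversion and (A.1) give

$$
2\pi\le2\Lambda mh\,S+\frac{8m}{h\Lambda}=8m^2S+2 .
$$

Hence $S\ge1/(2m^2)$. ∎

### A.2. Proof of Theorem 1

Write $[x]$ for the unit mass at $x$. For a finite signed measure $\nu$ on $[0,1]^s$, define

$$
U[\nu](y)=\int\big(\mathbf 1\{y<f\}-\mathbf 1\{y<g\}\big)d\nu,\qquad \Phi[\nu](\lambda)=\int(e^{i\lambda f}-e^{i\lambda g})\,d\nu .
$$

Then $\Phi[\nu](\lambda)=i\lambda\int e^{i\lambda y}U[\nu](y)\,dy$. Therefore

$$
|\Phi[\nu](\lambda)|\le|\lambda|\,\|U[\nu]\|_1,\qquad \big\|U\big[[x]-[x']\big]\big\|_1\le2\|x-x'\|_\infty. \tag{A.2}
$$

Set

$$
R=10^sr,\qquad m=2R^s,\qquad M=2m^2R,\qquad Q=64s\,m^6M^s .
$$

Let $\eta$ be the largest power of $1/2$ not exceeding $\delta/(64m^6M^sQ^s)$. The exponent of $r$ in this denominator is $2s^3+9s^2+7s\le18s^3$. So $\eta\ge c\,\delta r^{-18s^3}$. In this proof, $c$ depends only on $s$ and $\beta$.

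**Step 1: Choice of coordinates.** A *dipole* is a measure $[t]-[t']$ on $[0,1]$. For $S\subset\{1,\dots,s\}$, let $D_S$ be the maximum of $\|U[\nu]\|_1$ over product measures $\nu$ with a dipole in each coordinate of $S$ and a unit mass in each other coordinate. In particular, $D_\emptyset=\|f-g\|_\infty\ge\delta$.

Choose $S$ to maximize $D_SQ^{|S|}$, and put $v=D_S$. Then

$$
v\ge\delta Q^{-s},\qquad D_{S\cup\{j\}}\le v/Q\quad\text{for } j\notin S. \tag{A.3}
$$

Relabel so that $S=\{1,\dots,k\}$, where $k=0$ is allowed. Let $e_1\otimes\cdots\otimes e_k\otimes[z]$ attain $D_S$. Put $v_*=v/M^s$ and $\Lambda=4m^3/v_*$. Then

$$
\eta\le v_*/(64m^6),\qquad \Lambda\le1/\eta. \tag{A.4}
$$

For the rest of the proof, $\|\cdot\|$ is the supremum over $|\lambda|\le\Lambda$.

A *pattern* is a measure $\sum_ia_i[t_i]$ on $[0,1]$ with at most $R$ terms, $a_i\in\{0,\pm1\}$, and $\sum_ia_i=0$. A sequence of patterns $(\nu_1,\dots,\nu_l)$, $0\le l\le k$, is *good* if

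$$
\big\|U[\nu_1\otimes\cdots\otimes\nu_l\otimes e_{l+1}\otimes\cdots\otimes e_k\otimes[z]]\big\|_1\ge v/M^l .
$$

The function inside the norm is an $m$-step function. The empty sequence is good. None of these definitions involves the coins.

For a pattern $\nu$, let $\tilde\nu$ be obtained by replacing each $[t]$ with $\psi_I$, where $I$ is the dyadic interval of length $\eta$ containing $t$. We take dyadic intervals to be half-open, except that the last one contains the point 1.

**Step 2: Good sequences of full length.** We claim that, for every good $(\nu_1,\dots,\nu_k)$ and every probability measure $\mu$ on the last $s-k$ coordinates,

$$
\|\Phi[\tilde\nu_1\otimes\cdots\otimes\tilde\nu_k\otimes\mu]\|\ge\frac1{4m^2}. \tag{A.5}
$$

Write $\nu=\nu_1\otimes\cdots\otimes\nu_k$. Lemma 2 gives $\|\Phi[\nu\otimes[z]]\|\ge1/(2m^2)$.

Each pattern is a sum of at most $R$ dipoles. Change $z$ to any other point $z'$, one coordinate at a time. By (A.3), this changes $U[\nu\otimes[z]]$ in $L^1$ by at most

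$$
sR^sv/Q\le v_*/(64m^5).
$$

By averaging over $z'$, the same bound holds when $[z]$ is replaced by $\mu$.

Next replace each $\nu_j$ by $\tilde\nu_j$. This moves at most $R^s$ units of mass by at most $\eta$. By (A.2) and (A.4), it changes $U$ by at most $m\eta\le v_*/(64m^5)$.

By (A.2), the two replacements together change $\Phi$ by at most $\Lambda v_*/(32m^5)=1/(8m^2)$. This proves (A.5).

**Step 3: Backward induction.** For a signed measure $\nu$ on $[0,1]$, let $\mathsf R_j(\nu)$ be the operator on measures on $[0,1]^s$ that integrates out coordinate $j$ and inserts $\nu$ as a product factor in its place. It is linear in $\nu$, and operators with different indices commute. Using $P_0$ and $P$ also for their marginals on the $s$ inputs, we have

$$
P=\prod_{j\le s}\frac{\mathrm{Id}+\mathsf R_j(\pi_j)}{1+|\pi_j|}\,P_0 .
$$

Condition on the coins of all coordinates $j>k$. Let $P'$ be the probability measure obtained by applying only the factors with $j>k$. Define

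$$
\Psi_l(\nu_1,\dots,\nu_l)=\Phi\Big[\prod_{j\le l}\mathsf R_j(\tilde\nu_j)\prod_{l<j\le k}\{\mathrm{Id}+\mathsf R_j(\pi_j)\}\,P'\Big].
$$

This is random only through the coins of coordinates $l+1,\dots,k$. Put

$$
\omega=\sigma\eta^{1+\beta},\qquad r_l=10^lr,\qquad \zeta_l=\frac{(\omega/2)^{k-l}}{4m^2}.
$$

We show that every good sequence of length $l$ satisfies

$$
\Pr\{\|\Psi_l(\nu_1,\dots,\nu_l)\|<\zeta_l\}\le2^{-r_l}. \tag{A.6}
$$

For $l=k$, the probability is zero by (A.5). Let $l<k$, assume (A.6) for $l+1$, and fix a good $(\nu_1,\dots,\nu_l)$. Apply Lemma 1 with $n=4r_l\le R$ to

$$
V_t=U[\nu_1\otimes\cdots\otimes\nu_l\otimes[t]\otimes e_{l+2}\otimes\cdots\otimes e_k\otimes[z]],
$$

taking $t_1,t_2$ to be the two points of $e_{l+1}$. We obtain points $t_1,\dots,t_n$ with the following property. For each nonzero $a\in\{0,\pm1\}^n$ with zero sum, the pattern $\nu_a=\sum_ia_i[t_i]$ extends our sequence to a good one.

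In particular, $\|V_{t_i}-V_{t_j}\|_1\ge v_*$ for $i\ne j$. Also $\|V_t-V_{t'}\|_1\le m|t-t'|$ and $m\eta<v_*$. So the $t_i$ lie in distinct dyadic intervals $I_1,\dots,I_n$ of length $\eta$.

By the induction hypothesis and a union bound, the coins of coordinates $l+2,\dots,k$ satisfy

$$
\|\Psi_{l+1}(\nu_1,\dots,\nu_l,\nu_a)\|\ge\zeta_{l+1}\quad\text{for all such }a,
$$

except with probability $3^n2^{-r_{l+1}}$. Fix coins with this property. Fix also all coins of coordinate $l+1$ other than the vector $\mathbf b=(\xi_{l+1,I_i})_{i\le n}$.

Suppose $\mathbf b\ne\mathbf b'$ have the same number of ones. By (3), the corresponding values of $\Psi_l$ differ by

$$
\omega\,\Psi_{l+1}(\nu_1,\dots,\nu_l,\nu_{\mathbf b-\mathbf b'}),
$$

whose norm is at least $\omega\zeta_{l+1}=2\zeta_l$. So they cannot both have norm below $\zeta_l$. Hence at most $n+1$ of the $2^n$ values of $\mathbf b$ give $\|\Psi_l\|<\zeta_l$. The probability in (A.6) is therefore at most

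$$
(4r_l+1)2^{-4r_l}+3^{4r_l}2^{-10r_l}\le2^{-r_l},
$$

where we used $r_l\ge2$. This completes the induction.

**Step 4: Conclusion.** Take $l=0$ in (A.6). We have $\Psi_0=\Phi[P]\prod_{j\le k}(1+|\pi_j|)$, and the product is bounded by (3). With probability at least $1-2^{-r}$,

$$
\|\Phi[P]\|\ge c\,m^{-2}\omega^s\ge c\,\sigma^sr^{-2s}\big(\delta r^{-18s^3}\big)^\kappa\ge c\,\sigma^s\big(\delta r^{-\Gamma}\big)^\kappa .
$$

For $c_0$ small enough, the right side is at least $\sigma^s\rho^\kappa$, and $\Lambda\le1/\eta\le1/\rho$. ∎

### A.3. Proof of Theorem 2

For $i\ge0$ and a large constant $C_1$, put

$$
\delta=2^{-i},\qquad r=\Big\lceil C_1\big(H\delta^{-\gamma(\kappa+1)}\big)^{1/(1-\vartheta)}\Big\rceil,\qquad \rho=c_0\delta r^{-\Gamma},\qquad h=\sigma^s\rho^{\kappa+1}/4 .
$$

Then $Hh^{-\gamma}\le CH\delta^{-\gamma(\kappa+1)}r^\vartheta$ and $i+1\le C\delta^{-\gamma(\kappa+1)}$. For $C_1$ large, it follows that

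$$
r\ge2Hh^{-\gamma}+H+i+1 .
$$

Apply Theorem 1 and (2) to all pairs in an $h$-net of $\mathcal F$ that are at distance at least $\delta$. Except with probability $2^{-H-i-1}$, each such pair has output laws at $W_1$ distance at least $4h$. These failure probabilities sum to at most $2^{-H}$ over $i$.

On the remaining event, let $f\ne g$ belong to $\mathcal F$, and choose $i$ with $2\delta\le\|f-g\|_\infty<4\delta$. Since $h\le\delta/4$, their net points are at distance at least $\delta$. The triangle inequality gives $W_1(f(\mathbf x),g(\mathbf x))\ge2h$. Finally, $\rho\ge c(\delta H^{-\Gamma})^{1/(1-\vartheta)}$. ∎

### A.4. Proofs of Theorem 3 and Corollary 1

When the features are dependent, conditioning on $X_k$ changes the law of the other inputs. We use the coins of coordinate $k$ to rule out cancellation from this source.

**Lemma 3.** Let $f$ be 1-Lipschitz with $\delta_k(f)\ge\delta$, where $\delta\in(0,1]$. Let $r$ and $\rho$ be as in Theorem 1, and put $T_0=C\rho^{-K}$. With probability at least $1-2^{1-r}$, there is $(u,\lambda)$ of norm at most $T_0$ with $|D_{k,f}(u,\lambda)|\ge1/T_0$.

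*Proof.* Let $f_t(x)$ be $f(x)$ with $x_k$ set to $t$. Choose $t_1,t_2$ with $\|f_{t_1}-f_{t_2}\|_\infty\ge\delta$. The law of $f_t(\mathbf x)$ does not depend on the coins of coordinate $k$.

Put $\Delta=\sigma^s\rho^\kappa$. By Theorem 1, except with probability $2^{-r}$ over the other coins, there is $|\lambda|\le1/\rho$ such that $G(t)=\mathbb Ee^{i\lambda f_t(\mathbf x)}$ satisfies

$$
|G(t_1)-G(t_2)|\ge\Delta .
$$

Fix such coins and such a $\lambda$. The function $G$ is $(1/\rho)$-Lipschitz.

Let $n=\lceil C_2/\rho\rceil$ for a large constant $C_2$. Let $\eta$ be the largest power of $1/2$ not exceeding $\Delta\rho/(64n)$, and put $\omega=\sigma\eta^{1+\beta}$. For $j=1,2$, choose a family $\mathcal J_j$ of $n$ dyadic intervals of length $\eta$, lying within $\Delta\rho/8$ of $t_j$ and separated by gaps of at least $\eta$. For such an interval $I$ and a complex number $z$, define

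$$
N_I(z)=(1+|\pi_k|)\,\mathbb E\big[\chi_{I,\eta}(X_k)\{e^{i\lambda f(\mathbf x)}-z\}\big].
$$

Splitting according to whether coordinate $k$ is kept or replaced gives

$$
N_I(z)=N_I^0(z)+\int\chi_{I,\eta}(t)\{G(t)-z\}\pi_k(t)\,dt,
$$

where $N_I^0(z)$ does not depend on $\pi_k$.

Fix $z$, and choose $j$ with $|G(t_j)-z|\ge\Delta/2$. Condition on all coins except $\xi_{k,I}$, $I\in\mathcal J_j$. For $I\in\mathcal J_j$, the value $N_I(z)$ then depends only on $\xi_{k,I}$. Flipping this coin changes it by

$$
\omega\Big|\int\{G(t)-z\}\psi_I(t)\,dt\Big|\ge\omega\Delta/4
$$

in modulus. So the probability that $|N_I(z)|<\omega\Delta/8$ for all $I\in\mathcal J_j$ is at most $2^{-n}$.

The function $N_I$ is $C$-Lipschitz in $z$. Take a union bound over a $c\omega\Delta$-net of the unit disk. The logarithm of its size is at most $C\log(C_2/\rho)$, and $r\le1/\rho$. For $C_2$ large, the total failure probability is at most $2^{-r}$. On the remaining event, for every $|z|\le1$ there is an $I$ with $|N_I(z)|\ge\omega\Delta/16$.

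Take $z=\mathbb Ee^{i\lambda f(\mathbf x)}$. Fourier inversion gives

$$
\Big|\int\hat\chi_{I,\eta}(u)\,D_{k,f}(u,\lambda)\,du\Big|\ge c\,\omega\Delta .
$$

By (A.1), $\int|\hat\chi_{I,\eta}|\le12$, and the part of this integral over $|u|>u_0$ is at most $8/(\eta u_0)$. Since $|D_{k,f}|\le2$, there is $|u|\le C/(\eta\omega\Delta)$ with $|D_{k,f}(u,\lambda)|\ge c\,\omega\Delta$. Finally, $\eta\ge c\rho^{\kappa+2}$, so $\eta\omega\Delta\ge c\rho^K$. ∎

*Proof of Theorem 3.* For $i\ge0$, put $\delta=2^{-i}$ and $r=\lceil C_1H^2\delta^{-1/\Gamma}\rceil$. Let $\rho$ and $T_0$ be as in Lemma 3, with $T_0\ge1/\rho$, and put $h=1/(4T_0^2)$. Since $2K\gamma\le1/(2\Gamma)$,

$$
Hh^{-\gamma}\le CHr^{1/2}\delta^{-1/(2\Gamma)} .
$$

For $C_1$ large, this gives $r\ge Hh^{-\gamma}+H+i+2+\log_2s$.

Apply Lemma 3 to every member of an $h$-net of $\mathcal F$ and every coordinate in which that member has influence at least $\delta$. The failure probability is at most $2^{-H-i-1}$, and these bounds sum to $2^{-H}$.

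Given $f$ and $k$, choose $i$ with $2\delta\le\delta_k(f)<4\delta$. The net point $g$ of $f$ has $\delta_k(g)\ge\delta$. Also, $|D_{k,f}-D_{k,g}|\le2T_0h=1/(2T_0)$ on the disk of radius $T_0$. So the conclusion holds for every $T\ge2T_0$. Since $\rho\ge c\,\delta^2H^{-2\Gamma}$, we have $2T_0\le C(H^\Gamma/\delta_k(f))^{2K}$. ∎

*Proof of Corollary 1.* The set $\mathcal G$ is an increasing union of countably many classes, each of which satisfies Condition A after division by a constant. Let $H\to\infty$ in Theorems 2 and 3 for each class. Almost surely, (i) holds and $D_{k,f}\not\equiv0$ whenever $\delta_k(f)>0$.

If $X_k$ is independent of $f(\mathbf x)+\varepsilon$, then $D_{k,f}(u,\lambda)\,\mathbb Ee^{i\lambda\varepsilon}\equiv0$. The second factor is nonzero near $\lambda=0$, and the first is entire in $\lambda$. So $D_{k,f}\equiv0$, which proves (ii). ∎

### A.5. Proof of Theorem 4

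For $\mathbf w=(u,\boldsymbol\lambda)\in\mathbb R^{1+q}$, let $D(\mathbf w)$ be the joint characteristic function of $X_k$ and $(f_1,\dots,f_q)(\mathbf x)$ minus the product of their characteristic functions. It is $C$-Lipschitz. By (2),

$$
|D(\mathbf w)|\,|\mathbb Ee^{i\boldsymbol\lambda\cdot\boldsymbol\varepsilon}|\le\|\mathbf w\|\,W(\mathbf w/\|\mathbf w\|). \tag{A.7}
$$

Choose $l$ with $\delta_k(f_l)\ge\delta$, and put $T=C(H^\Gamma/\delta)^{2K}\ge2$. Theorem 3 gives a point $\mathbf w_*=(u,\lambda_*\mathbf e_l)$ with $\|\mathbf w_*\|\le T$ and $|D(\mathbf w_*)|\ge1/T$.

Thus $|D|\ge1/(2T)$ on a ball of radius $c/T$ about $\mathbf w_*$. The directions that meet this ball have spherical measure at least $cT^{-2q}$. Under B2, (A.7) gives $W\ge cT^{-2-b}$ in each of them. Hence $\mathrm{SWD}_1(X_k,\mathbf y)\ge cT^{-2-2q-b}$, as required.

Now assume only B1. Since $|1-e^{ix}|\le2|x|^a$, there is $\lambda_0=\lambda_0(a,B)\in(0,1]$ such that $|\mathbb Ee^{i\boldsymbol\lambda\cdot\boldsymbol\varepsilon}|\ge1/2$ for $\|\boldsymbol\lambda\|\le2\lambda_0$.

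All derivatives of $\lambda\mapsto D(u,\lambda\mathbf e_l)$ are bounded by 2. Let $N=\lceil10T\rceil$, and let $p$ be the Taylor polynomial of this function at zero of degree $N-1$. The remainder is at most $2(e|\lambda|/N)^N$, so $|p(\lambda_*)|\ge1/(2T)$. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$
\max_{|\lambda|\le\lambda_0}|p(\lambda)|\ge\frac1{2T}\Big(\frac{\lambda_0}{2T}\Big)^N .
$$

On $[-\lambda_0,\lambda_0]$ the remainder is at most $2(e/5)^N\{\lambda_0/(2T)\}^N$, which is less than half of this quantity. So $|D(u,\lambda\mathbf e_l)|\ge1/T'$ for some $|\lambda|\le\lambda_0$, where $T'=\exp(CT^2)$.

Repeat the ball argument at this point, with $T'$ in place of $T$. The noise factor in (A.7) is now at least $1/2$ on the ball. We obtain $\mathrm{SWD}_1(X_k,\mathbf y)\ge c(T')^{-2-2q}$, which is at least $2\tau(\delta)$ after adjusting $C$. ∎

### A.6. Proof of Theorem 5

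Fix $k$ and $\boldsymbol\theta$, and put

$$
Z_i(t)=\mathbf 1\{\boldsymbol\theta\cdot(X_{ik},\mathbf y_i)\le t\}-\mathbf 1\{\boldsymbol\theta\cdot(\tilde X_{ik},\mathbf y_i)\le t\}.
$$

These functions are independent and identically distributed, with $|Z_i|\le1$ and $\|Z_i\|_1\le1$. The empirical distance in Algorithm 1 is $\|\bar Z\|_1$, where $\bar Z=n^{-1}\sum_iZ_i$. The population distance is $W(\boldsymbol\theta)=\|\mathbb EZ_1\|_1$.

If $\|\mathbf y_i\|\le R$, then $Z_i$ vanishes outside $[-R-1,R+1]$. Hence

$$
\mathbb E\|\bar Z-\mathbb EZ_1\|_1\le\frac{2(R+1)}{\sqrt n}+2\Pr(\|\mathbf y\|>R).
$$

Take $R=n^{1/4}$. By B1, the right side is at most $Cn^{-a/4}$, which is at most $\tau/4$ under the assumption on $n$.

Condition on the directions. Replacing one triple $(X_{ik},\tilde X_{ik},\mathbf y_i)$ changes $\widehat S_k$ by at most $2/n$. Let $\bar W_k$ be the average of $W$ over the $L$ directions. The bounded differences inequality and the preceding bias bound give

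$$
\Pr\big(|\widehat S_k-\bar W_k|>\tau/2\big)\le2e^{-n\tau^2/32}.
$$

If $k\in\mathcal I$, then $\bar W_k=0$. If $\delta_k\ge\delta$, then Theorem 4 and Hoeffding's inequality give $\bar W_k\ge7\tau/4$, except with probability $e^{-L\tau^2/8}$. A union bound over the $d$ features and the at most $s$ influential ones proves the first assertion.

If $P_0$ has independent coordinates, so does $P$. Every inactive feature then belongs to $\mathcal I$, and the remaining assertions follow. ∎
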